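# The Instance-optimal Sample Complexity of Single-pass Streaming Multi-armed Bandits Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification when $n$ stochastic arms arrive in a single pass and at most $m$ of them can be stored. Assadi and Wang [NeurIPS 2022] showed that the offline instance-sensitive sample complexity, roughly $\sum_i 1/\Delta_{[i]}^2$, is out of reach in this model without strong assumptions. Their work leaves open how many pulls a given stream actually requires.

We answer this question for every Gaussian instance, arrival order, and memory size. The optimal sample complexity at confidence $1-\delta$ is $\Theta(\mathbf S_m\log(1/\delta))$, where $\mathbf S_m$ is an explicit sum of inverse squared gaps to the running maximum. This holds as stated for $\delta\le 1/\mathrm{poly}(m)$, and up to a factor of two in the memory for constant $\delta$.

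We then determine how closely one algorithm can follow this benchmark on all streams at once. With memory $m\le n^{0.99}$, the best possible overhead over $\mathbf S_h$, for $h\le m$, is $\Theta\big(\frac{m+1}{m+1-h}+\log\frac n\delta\big)$, under mild conditions on $\delta$ and the gaps. The first term is the Sleator–Tarjan ratio from paging. Finally, we give one algorithm that is nearly instance-optimal under *any* side information that bounds the gaps from below.

## 1 Introduction

In pure exploration for stochastic multi-armed bandits (MABs), an algorithm pulls arms with unknown mean rewards until it can name the best one. Let $\Delta_{[i]}$ be the gap between the largest and the $i$-th largest mean. When all arms are always available, the difficulty of an instance is captured by $\mathbf H_1:=\sum_{i\ge2}1/\Delta_{[i]}^2$. This many pulls are necessary [13], and they suffice up to doubly-logarithmic factors [9, 11].

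In the streaming model of Assadi and Wang [1], arms arrive one at a time and can be pulled again only if they are stored. If $\Delta_{[2]}$ is known, one stored arm suffices for the worst-case optimal $O(n/\Delta_{[2]}^2)$ pulls [1]. The same authors then asked whether a single pass can also be instance-sensitive [2]. They constructed streams on which every algorithm with small memory needs far more than $\mathbf H_1$ pulls, even when it is given information about the gaps. They obtained a positive result by assuming a random order together with knowledge of both $\Delta_{[2]}$ and the instance complexity.

So $\mathbf H_1$ does not measure the difficulty of a stream. This paper asks *which quantity does, and whether one algorithm can match it on every stream.*

### 1.1 The Streaming Instance Complexity

Let $\mu_1,\dots,\mu_n$ be the means in order of arrival, and let $M_t:=\max_{i\le t}\mu_i$. For a memory size $m<n$ and a time $t>m$, define
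$$\gamma^{(m)}_t:=M_t-\min\{\mu_t,\ \text{the $m$-th largest of }\mu_1,\dots,\mu_{t-1}\}.$$
This is the distance from the running maximum to the arm that drops out of the top $m$ at time $t$. Without side information, the *streaming instance complexity* is
$$\mathbf S_m:=\sum_{t=m+1}^n\frac1{(\gamma^{(m)}_t)^2}+\sum_{i=2}^m\frac1{\Delta_{[i]}^2}.\tag{1}$$
It equals $\mathbf H_1$ if the best arm comes first or if $m=n-1$. In the worst order it equals
$$\sum_{i=2}^n\frac1{(\Delta_{[i]}-\Delta_{[i-m]})^2},\qquad\text{where }\Delta_{[j]}:=0\text{ for }j\le1.\tag{2}$$
In that order, each arm is measured against the arm $m$ ranks above it.

### 1.2 Our Contributions

In this overview the means lie in $[0,1]$. Let $\mathrm{OPT}_m$ be the number of pulls used on a given stream by the best $\delta$-correct algorithm with memory $m$. This algorithm may be tailored to the stream, but it must err with probability at most $\delta$ on every stream.

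> **Result 1 (Informal).** *On every stream,*
> $$\Omega(\mathbf S_{2m}\log(1/\delta))\le\mathrm{OPT}_m\le O(\mathbf S_m\log(1/\delta)).$$
> *If $\delta\le1/\mathrm{poly}(m)$, then $\mathrm{OPT}_m=\Theta(\mathbf S_m\log(1/\delta))$.*

Result 1 reveals gradual sample-space trade-offs that worst-case bounds hide. For example, the stream $\mu_i=i/n$ has $\mathbf H_1=\Theta(n^2)$ and $\mathbf S_m=\Theta(n^2+n^3/m^2)$. On this stream, $\Theta(\sqrt n)$ stored arms are necessary and sufficient to match the offline cost.

Our second result gives the price of not knowing the stream in advance. For $h\le m$, write $\kappa:=\frac{m+1}{m+1-h}$.

> **Result 2 (Informal).** *One algorithm with memory $m$, given no information about the instance, finds the best arm with $O\big((\kappa+\log\frac n\delta+\log\log\mathbf S_h)\cdot\mathbf S_h\big)$ pulls on every stream. For $\delta\le1/(1000\kappa)$, every algorithm has overhead $\Omega\big(\kappa+\log\frac n{m\delta}\big)$ on some stream.*

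At constant confidence and with a constant factor more memory, instance optimality therefore holds up to a factor of $\Theta(\log n)$. Offline, the $\log n$ that comes from a union bound over the arms can be avoided [9, 11]. In a single pass it cannot.

Earlier work treats assumptions about the gaps one at a time. Our third result handles all assumptions that remain true when gaps are increased. Examples are a lower bound on $\Delta_{[2]}$, lower bounds on all gaps, and an upper bound on $\mathbf H_1$.

> **Result 3 (Informal).** *Under any such assumption, a lazy form of successive elimination is within a logarithmic factor of optimal on every stream. The comparison is with the best algorithm that has a quarter of the memory and is given the same assumption with the gaps halved.*

### 1.3 Related Work

The closest work is [2]. Its lower bounds rest on an arm trapping lemma, which was later sharpened in the worst case under the name *best arm retention* [4]. Those bounds concern particular hard families. To our knowledge, no instance-by-instance characterization of single-pass best-arm identification was known.

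With several passes, $\mathbf H_1$ is again attainable up to logarithmic factors. This takes about $\log(1/\Delta_{[2]})$ passes in general [3, 10], and about $\log n$ passes when $\Delta_{[2]}$ is known [12]. Gap-dependent *regret* in a single pass is studied in [16]. For refinements of the offline bound, see [5, 15].

We use several existing ideas. Raising one arm to make it the best is the classical change of measure of [13]. Successive and median elimination are from [7], and amortizing pulls through budgets appears in [1]. The ratio $\kappa$ is that of Sleator and Tarjan [14]. The counting argument behind Result 3 follows Young's primal-dual analysis of weighted caching [17], and our rounding step follows the flow formulation of offline caching in [6].

## 2 Preliminaries

**Problem Definition**

**Problem 1** (Single-pass pure exploration). *An instance is a vector $\mu\in\mathbb R^n$ with a unique largest entry $\mu_{i^\star}$. A pull of arm $i$ returns an independent $\mathcal N(\mu_i,1)$ reward. In step $t=1,\dots,n$, arm $t$ joins the held arms, and the algorithm may pull held arms and discard them permanently. To complete a step $t<n$, it must hold at most $m$ arms. To complete step $n$, it must hold exactly one arm, which is its output.*

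The case $m=1$ is the single-arm memory of [1, 2]. As in those papers, storing statistics is free. The algorithms of Section 5 need only 1-sub-Gaussian rewards. Throughout, $\delta\le10^{-3}$.

*Side information* is a set $\mathcal L$ of legal instances, known to the algorithm. Without side information, every instance is legal. An algorithm is *$\delta$-correct* if, on each legal instance, it discards the best arm with probability at most $\delta$. We do not include termination in this definition, which only strengthens our lower bounds. Our algorithms terminate with probability at least $1-\delta$ whenever the means are distinct.

Let $\mathrm{OPT}_m(\mu,\delta)$ be the least $T$ such that some $\delta$-correct algorithm with memory $m$ finishes on $\mu$ within $T$ pulls with probability at least $1/2$. For $1\le h\le m$, we write
$$s:=m+1-h,\qquad\kappa:=\frac{m+1}s,\qquad\Lambda(S):=\ln\frac{n\ln(S+3)}\delta .$$

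## 3 The Arm Discarding Lemma

When an algorithm discards an arm, it must rule out that this arm is the best in *some continuation* of the stream. The following quantity measures how hard that is. For $i\le t$, the *prefix gap* is
$$g_i(t):=\inf\{x\ge0:\ (\mu_1,\dots,\mu_i+x,\dots,\mu_t)\text{ extends to a legal instance with best arm }i\}.$$
It is nondecreasing in $t$. We use the conventions $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$. Without side information, $g_i(t)=M_t-\mu_i$.

**Lemma 3.1** (Arm Discarding Lemma). *Run a $\delta$-correct algorithm on any vector $\mu\in\mathbb R^n$, and let $i\le t$. The probability that arm $i$ is discarded by the end of step $t$, after fewer than $\ln(1/\delta)/(2g_i(t)^2)$ pulls of it, is at most $\delta^{1/4}$. If $g_i(t)=0$, the probability that it is discarded by the end of step $t$ is at most $\delta$.*

Thus discarding an arm has a price, and the price falls with time. This suggests a scheduling problem. A *memory-$m$ schedule* assigns a time $\tau_i\in\{i,\dots,n\}$ to each $i\ne i^\star$ and sets $\tau_{i^\star}=\infty$, subject to $|\{i\le t:\tau_i>t\}|\le m$ for every $t<n$. For any side information, define
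$$\mathbf S_m(\mu):=\min_{\text{memory-}m\text{ schedules}}\ \sum_{i\ne i^\star}\frac1{g_i(\tau_i)^2}.$$
This quantity is nonincreasing in $m$. The next proposition shows that it agrees with (1) and (2).

**Proposition 3.2.** *Let $m<n$, and let the side information be $\Delta_{[2]}\ge\Delta$, where $\Delta=0$ means no side information. Put $f(x):=(x+\Delta)^{-2}$. Then*
$$\mathbf S_m=\sum_{t=m+1}^nf(\gamma_t^{(m)})+\sum_{i=2}^mf(\Delta_{[i]}).$$
*The maximum of $\mathbf S_m$ over arrival orders is $\sum_{i=2}^nf(\Delta_{[i]}-\Delta_{[i-m]})$.*

Both statements are proved in Appendix C.

## 4 Streaming Lower Bounds

### 4.1 A tight bound for every instance

**Theorem 1.** *Let $\mu$ be a legal instance and $m<n$.*

*(i) Under any side information, $\mathrm{OPT}_m(\mu,\delta)\ge\frac18\mathbf S_{2m}\ln\frac1\delta$. If $\delta\le(12m)^{-4}$, then $\mathrm{OPT}_m(\mu,\delta)\ge\frac18\mathbf S_m\ln\frac1\delta$.*

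*(ii) In the setting of Proposition 3.2, $\mathrm{OPT}_m(\mu,\delta)=O(n+\mathbf S_m\log\frac1\delta)$.*

For means in $[0,1]$ and no side information, $\mathbf S_m\ge n-1$, so the additive $n$ disappears. Some slack in the memory is needed at constant $\delta$, because an algorithm may discard a random $\delta$-fraction of the arms without pulling them.

A union bound over Lemma 3.1 would need $\delta\le1/\mathrm{poly}(n)$. We avoid it by turning the algorithm into a fractional schedule and rounding that schedule with a network flow (Appendix B.1).

**Remark 4.1.** Consider $n-2$ arms of mean $0$ followed by arms of means $1-\Delta$ and $1$, where $\Delta\le1/2$. Here $\mathbf H_1=O(n+\Delta^{-2})$. For $m<n-2$, we have $\mathbf S_m=\infty$ without side information, and $\mathbf S_m\ge(n-2-m)/\Delta^2$ when $\Delta$ is given. These are the separations behind Theorems 1 and 2 of [2].

### 4.2 A lower bound for algorithms that do not know the instance

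**Theorem 2.** *Let $h\le m\le n/7$ and $\delta\le1/(1000\kappa)$. Consider a $\delta$-correct algorithm with memory $m$ and no side information. Suppose that on every instance $\mu\in[0,1]^n$ with $\mathbf S_h(\mu)\le2n^3$, it finishes within $K\cdot\mathbf S_h(\mu)$ pulls with probability at least $1/2$. Then*
$$K=\Omega\Big(\kappa+\log\frac n{m\delta}\Big).$$

The term $\kappa$ is the cost of searching the memory for the few arms that are cheap to discard. For the logarithmic term, we hide $\Theta(n/m)$ record-breaking arms in the stream, each followed by many tied arms. An algorithm that overlooks even one record cannot get past the tie that follows. The proof is in Appendix B.2.

**Remark 4.2.** It is enough to assume the hypothesis for distinct means. By (1), $\mathbf S_h$ is continuous wherever it is finite. The probability of finishing within a fixed number of pulls is also continuous in $\mu$. So the hypothesis extends, with $2K$ in place of $K$, to the instances in our proof, all of which have $\mathbf S_h\le n^3$.

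## 5 Instance-optimal Streaming Algorithms

Both algorithms use the confidence radius
$$r(N):=2\sqrt{\ln\big(4n\log_2^2(2N)/\delta\big)/N}.$$
Let $\hat\mu_{i,N}$ be the average of the first $N$ rewards of arm $i$. After $N_i\ge1$ pulls of this arm, put
$$r_i:=r(N_i),\qquad\ell_i:=\max_{N\le N_i}\big(\hat\mu_{i,N}-r(N)\big).$$
These values are remembered after the arm is discarded.

### 5.1 An Algorithm for General Side Information

A *gap promise* is a nonempty set $\mathcal C\subseteq(0,\infty)^{n-1}$ that is closed under permuting and increasing coordinates. The legal instances are those whose gap vector lies in $\mathcal C$. We write $\mathcal C/2:=\{x/2:x\in\mathcal C\}$ for the weaker promise with halved gaps.

Call a list of numbers *admissible* if it is a sublist of a member of $\mathcal C$. Deleting or increasing entries preserves admissibility. For an arm $i$ that has been pulled, let $z_i:=\ell_i+8r_i$. This arm is *refuted* if the list
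$$(z_i-\ell_j:\ j\ne i,\ \text{arm }j\text{ has been pulled})$$
is not admissible. Without side information, this just says that $\ell_j\ge z_i$ for some $j$.

> **LAZY-ELIMINATION.** In each step, while too many arms are held to complete the step:
> 1. If some held arm is refuted, discard one such arm.
> 2. Otherwise, perform a *round*: pull every held arm once.

**Theorem 3.** *For every gap promise $\mathcal C$ and every legal instance, the following holds with probability at least $1-\delta$. LAZY-ELIMINATION never discards the best arm, and for every $h\le m$ it makes*
$$O\big(\kappa\cdot(n+\Lambda(\mathbf S_h)\,\mathbf S_h)\big)$$
*pulls, where $\mathbf S_h$ is computed under the promise $\mathcal C/2$.*

To obtain Result 3, run the algorithm with memory $4m$ and take $h=2m$. By Theorem 1, it makes
$$O\Big(n+\frac{\Lambda(\mathbf S_{2m})}{\ln(1/\delta)}\cdot\mathrm{OPT}_m\Big)$$
pulls, where $\mathrm{OPT}_m$ is taken under $\mathcal C/2$. Halving the promise changes nothing when there is no side information. For the promise $\Delta_{[2]}\ge\Delta$, it changes $\mathbf S_h$ by a factor of at most $4$.

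The idea of the proof is that every round before the last step pulls at least $s$ arms that the optimal schedule has already paid to discard. Each such arm survives a number of rounds roughly proportional to that payment. The details are in Appendix D.1.

The same algorithm also gives a version of the positive result of [2].

**Corollary 5.1.** *Suppose the order is uniformly random and a bound $B\ge\mathbf H_1$ is given. With a single-arm memory, LAZY-ELIMINATION finds the best arm with probability at least $0.9$ using $O(n+B\,\Lambda(B)\log n)$ pulls.*

Compared with Theorem 5 of [2], this pays logarithmic factors. In exchange, it does not need $\Delta_{[2]}$ and has no additive $1/\Delta_{[2]}^7$ term.

### 5.2 An Algorithm with the Optimal Overhead

LAZY-ELIMINATION has overhead $\kappa\cdot\Lambda$, because it estimates every held arm with high confidence. To reach $\kappa+\Lambda$, we search with constant confidence and verify only the arms that the search selects.

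The search uses MEDIAN-ELIMINATION (Proposition A.3) on fresh samples, which do not enter $\ell_i$ or $r_i$. To *refine* arm $i$ to level $k$ means to pull it, updating $\ell_i$ and $r_i$, until $r_i\le2^{-k}$. The *threshold* $\theta$ is the largest $\ell_j$ recorded so far. Every arm has a *credit*, initially $0$.

> **SCREEN-AND-PROBE** (parameters $h\le m$). In each step $t>m$, run *trials* at levels $k=1,2,\dots$ until an arm is discarded. A trial at level $k$ does the following.
> 1. Add $4^k/s$ to the credit of every held arm.
> 2. **Screen.** For $l=1,\dots,k$, let $U$ be the set of held arms that have credit at least $4^l$ and have not been screened at level $l$. If $U\ne\emptyset$, run MEDIAN-ELIMINATION on $U$ with accuracy $2^{-l}$, refine the winner to level $l$, and mark all of $U$ as screened at level $l$.
> 3. **Probe.** Take arm $t$ and $\lceil8\kappa\rceil$ independent uniform draws from the other held arms. Run MEDIAN-ELIMINATION on their *negated* rewards with accuracy $2^{-k}$. Refine the returned arm $e$ to level $k$, and discard it if $\ell_e+2r_e<\theta$.
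>
> After the discard of step $n$, repeat until one arm is left: discard a held arm with $\ell_i+2r_i<\theta$ if there is one, and otherwise pull every held arm once.

**Theorem 4.** *For $h\le m<n$, SCREEN-AND-PROBE is $\delta$-correct without side information. On every instance $\mu\in[0,1]^n$ with finite $\mathbf S_h$, with probability at least $0.9$ it outputs the best arm after*
$$O\big((\kappa+\Lambda(\mathbf S_h))\cdot\mathbf S_h\big)$$
*pulls.*

Probing finds a low arm: either the new arm is low, or an $\Omega(1/\kappa)$-fraction of the memory is. Screening keeps $\theta$ close to the running maximum, and the credits limit its cost. The analysis is in Appendix D.2.

Theorems 2 and 4 match. For $m\le n^{0.99}$ and $\delta\le1/(1000\kappa)$, the optimal overhead over instances in $[0,1]^n$ with $\mathbf S_h\le e^n$ is $\Theta(\kappa+\log(n/\delta))$.

## 6 Discussion and Conclusion

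The quantity $\mathbf S_m$ plays the role for a single pass that $\mathbf H_1$ plays offline. It describes the optimal cost of each stream at each memory size, and one algorithm follows it with the smallest possible overhead.

Three questions remain. For $m=n^{1-o(1)}$, our bounds on the overhead differ by $\log n$ versus $\log(n/m)$. For general gap promises, we do not know whether the overhead $\kappa\Lambda$ can be made additive. Finally, Theorem 1(i) holds for arbitrary side information, but our algorithms do not exploit upper bounds on the gaps.

## A Technical Preliminaries

**Proposition A.1.** *With probability at least $1-\delta$, we have $|\hat\mu_{i,N}-\mu_i|\le r(N)$ for all $i$ and $N$. Moreover, $r$ is decreasing, and if $r(N)\ge g/10$ and $g^{-2}\le S$, then $N=O(\Lambda(S)/g^2)$.*

*Proof.* For $2^{k-1}\le N<2^k$, we have $Nr(N)\ge x_k:=\sqrt{2^{k+1}\ln(4nk^2/\delta)}$. By the sub-Gaussian maximal inequality, one of the first $2^k$ centered partial sums exceeds $x_k$ in absolute value with probability at most $2e^{-x_k^2/2^{k+1}}=\delta/(2nk^2)$. Summing over $k$ and $i$ gives the first claim. Monotonicity follows by differentiation.

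The inequality $r(N)\ge g/10$ says that $N\le400g^{-2}\ln(4n\log_2^2(2N)/\delta)$. So $N$ is at most polynomial in $S+3$ and $\ln(n/\delta)$. Substituting this back shows that the logarithm is $O(\Lambda(S))$. ∎

We call the event of Proposition A.1 the *good event*. On it, every pulled arm always satisfies
$$\mu_i-2r_i\le\ell_i\le\mu_i.\tag{3}$$

**Proposition A.2.** *Suppose $\mu$ and $\lambda$ agree on arms $1,\dots,t$, except that they differ by $x$ on arm $i$. Let $E$ be an event determined by steps $1,\dots,t$, on which arm $i$ is pulled at most $N$ times. Then*
$$\Pr\nolimits_\mu(E)^2\le e^{Nx^2}\Pr\nolimits_\lambda(E)\qquad\text{and}\qquad|\Pr\nolimits_\mu(E)-\Pr\nolimits_\lambda(E)|^2\le e^{Nx^2}-1.$$

*Proof.* The event is a function of the internal randomness, the reward sequences of the other arms up to $t$, and the first $\lfloor N\rfloor$ rewards of arm $i$. Under $\lambda$, the likelihood ratio of these data has mean $1$ and second moment $e^{\lfloor N\rfloor x^2}$. Both claims follow from Cauchy–Schwarz. ∎

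**Proposition A.3** ([7]). *Given a set $U$ of arms and an accuracy $\varepsilon\le1$, MEDIAN-ELIMINATION makes $O(|U|/\varepsilon^2)$ pulls. With probability at least $19/20$, it returns an arm whose mean is within $\varepsilon$ of the largest mean in $U$.*

The proof in [7] uses only Hoeffding's tail bound, so it applies to sub-Gaussian rewards.

## B Proofs of Section 4 (Lower Bounds)

### B.1 Proof of Theorem 1

**Lemma B.1** (Rounding). *Let $k\ge1$ be an integer. Let $\tau_i\in\{i,\dots,n\}$ be random for $i\ne i^\star$, and let $\tau_{i^\star}=\infty$. If $\sum_{i\le t}\Pr(\tau_i>t)\le k+\frac12$ for all $t<n$, then $\mathbf S_k\le2\sum_{i\ne i^\star}\mathbb E[g_i(\tau_i)^{-2}]$.*

*Proof.* Assume the right-hand side is finite. Define a flow on nodes $v_1,\dots,v_n,w_1,\dots,w_n$ as follows.

- Each arc $v_i\to w_i$ carries $1$.
- For $i\ne i^\star$, the arc $w_i\to v_t$ carries $\Pr(\tau_i=t)$ and has unit cost $g_i(t)^{-2}$. We include it only if this probability is positive. All other arcs have cost zero.
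- The arc $w_{i^\star}\to v_n$ carries $1$.
- Each arc $v_t\to v_{t+1}$ carries $k+\frac12-\sum_{i\le t}\Pr(\tau_i>t)\ge0$.
- The return arc $v_n\to v_1$ carries $k+\frac12$.

Flow is conserved at every node. By the integrality of circulation polytopes, this circulation is an average of integral circulations that round every arc up or down. Those carrying $k$ on the return arc have total weight $1/2$, so one of them has at most twice the fractional cost.

In that circulation, each $w_i$ sends its unit to a single $v_t$, which we take as the discard time of arm $i\ne i^\star$. For $t<n$, only the return arc enters $\{v_1,w_1,\dots,v_t,w_t\}$. Hence at most $k$ of the first $t$ arms are kept after step $t$, and we have a memory-$k$ schedule. ∎

*Proof of (i).* Suppose that the event $A$ of finishing within $T$ pulls has probability at least $1/2$. Put
$$L:=\tfrac12\ln\tfrac1\delta,\qquad\rho:=1-2\delta^{1/4}-2\delta\ge\tfrac12.$$
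Let $N_i$ be the total number of pulls of arm $i$. For $t\ge i$, let $a_{i,t}:=\Pr(N_i\ge L/g_i(t)^2\mid A)$, and let $a_{i,i-1}:=0$. These numbers are nondecreasing in $t$. By Lemma 3.1,
$$\Pr(i\text{ is held after step }t\mid A)\ge1-a_{i,t}-2\delta^{1/4}\ge\rho-a_{i,t}.\tag{4}$$
For $i\ne i^\star$ and $t=n$, the left side is at most $2\delta$, so $a_{i,n}\ge\rho$. For the best arm, $g_{i^\star}(t)=0$, so $a_{i^\star,t}=0$.

We may therefore define random times by $\Pr(\tau_i\le t):=\min\{1,a_{i,t}/\rho\}$. By (4), $\sum_{i\le t}\Pr(\tau_i>t)\le m/\rho$ for every $t<n$. Also, for $i\ne i^\star$,
$$\mathbb E[g_i(\tau_i)^{-2}]\le\frac1\rho\sum_{t\ge i}\frac{a_{i,t}-a_{i,t-1}}{g_i(t)^2}\le\frac{\mathbb E[N_i\mid A]}{\rho L},$$
where terms with a zero numerator are omitted. Summing over $i$, the fractional cost is at most $T/(\rho L)\le4T/\ln\frac1\delta$.

We always have $m/\rho\le2m$. If $\delta\le(12m)^{-4}$, then $\rho\ge1-\frac1{3m}$, and so $m/\rho\le m+\frac12$. Lemma B.1 with $k=2m$ and with $k=m$ gives the two bounds. ∎

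*Proof of (ii).* Assume $\mathbf S_m<\infty$, and follow the greedy schedule for $\mu$ from Appendix C.2. Suppose it is about to discard arm $e$. Let $a$ be the other held arm with the largest mean under $\mu$, and let $g:=\mu_a-\mu_e+\Delta>0$.

We use a one-sided sequential probability ratio test. Pull both arms repeatedly, and let $Y_k$ be the $k$-th reward of $a$ minus that of $e$, plus $\Delta$. Discard $e$ as soon as
$$W_N:=\sum_{k\le N}(Y_k-g/2)\ge2\ln(1/\delta)/g.$$

If $e$ is the best arm of the actual legal instance, then $Y_k$ is Gaussian with variance $2$ and nonpositive mean. Then $e^{gW_N/2}$ is a supermartingale, and by Ville's inequality the test stops with probability at most $\delta$. Each arm is a candidate for discarding at most once, so the algorithm is $\delta$-correct.

On $\mu$, the mean of $Y_k$ is $g$. For $N\ge8\ln(1/\delta)/g^2$, the test outlasts $N$ pairs of pulls with probability at most $e^{-Ng^2/64}$. Its expected length is thus $O(1+\log(1/\delta)/g^2)$. Summing over the discards and applying Markov's inequality proves (ii).

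To make the algorithm terminate on other instances too, switch to LAZY-ELIMINATION without side information if $|\hat\mu_{i,N}-\mu_i|>r(N)$ ever occurs. On $\mu$, this has probability at most $\delta$. On any instance, each test almost surely either stops or triggers the switch. Using $\delta/2$ in both parts preserves correctness. ∎

### B.2 Proof of Theorem 2

The instance $(1,0,\dots,0)$ has $\mathbf S_k=n-1$ for all $k$. Theorem 1 therefore gives $K\ge\frac18\ln\frac1\delta$, and in particular $K=\Omega(1)$. It remains to prove the following two claims.

**Claim B.2.** $K=\Omega(\kappa)$.

*Proof.* We may assume $\kappa\ge100$, so that $h\ge99s$. Put $u:=m+1+s$, $p:=20s/u\le1/5$, and $\varepsilon:=1/(2\sqrt n)$.

> **A hard distribution with hidden low arms**
> 1. Each of the first $u$ arms is independently *low* (mean $\frac12-\varepsilon$) with probability $p$, and *high* (mean $\frac12$) otherwise.
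> 2. Arm $u+1$ has mean $1$, and the remaining arms have mean $0$.

By Chebyshev's inequality, the number of low arms lies in $[2s,38s]$ with probability at least $0.9$. In that case there are at most $h$ arms of each type, so $\gamma_t^{(h)}=\varepsilon$ in each of the $2s$ steps $h<t\le u$. All other gaps in (1) are at least $1/2$. Hence
$$\mathbf S_h\le2s/\varepsilon^2+4n\le3s/\varepsilon^2\le n^3.$$

Stop the algorithm if it tries to exceed $T:=3Ks/\varepsilon^2$ pulls. For $i\le u$, let $D_i$ be the event that arm $i$ is discarded by the end of step $u$. The algorithm finishes with probability at least $0.45$, and then at least $u-m>s$ of these events occur. So $\sum_i\Pr(D_i)\ge0.45s$.

Let $d_i$ be the total variation distance between the laws of the run given that arm $i$ is high and given that it is low. A high arm has $g_i(u)=0$, so Lemma 3.1 gives $\Pr(D_i\mid i\text{ high})\le\delta$. Thus $\Pr(D_i)\le\delta+pd_i$. Since $\delta u\le0.05s$, the average of the $d_i$ is at least $0.4s/(pu)=1/50$.

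Pinsker's inequality and the divergence decomposition [8, Lemma 15.1] give $d_i^2\le\frac{\varepsilon^2}4\mathbb E[N_i\mid i\text{ high}]$. Therefore
$$T\ge(1-p)\sum_{i\le u}\mathbb E[N_i\mid i\text{ high}]=\Omega(u/\varepsilon^2),$$
and $K=\Omega(u/s)=\Omega(\kappa)$. ∎

**Claim B.3.** $K=\Omega(\log(n/m))$.

*Proof.* Put $b:=2m$, $R:=\lfloor(n-1)/(3b)\rfloor\ge1$, and $\varepsilon:=1/(R+1)$. Note that $n\le6bR$.

> **A hard distribution with hidden records**
> 1. The first arm has mean $\varepsilon$. It is followed by blocks $j=1,\dots,R$, and then by arms of mean $0$.
> 2. Block $j$ starts with $2b$ arms of mean $(j-1)\varepsilon$, except that an independent, uniformly chosen one, the *record*, has mean $(j+1)\varepsilon$.
> 3. Block $j$ ends with $b$ *tied* arms of mean $j\varepsilon$.

The schedule that keeps only the running maximum discards every arm at a gap of at least $\varepsilon$. Hence $\mathbf S_h\le n/\varepsilon^2\le n^3$. Let $A$ be the event of finishing within $T:=Kn/\varepsilon^2$ pulls. It has probability at least $1/2$ on every instance in the support.

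Let $Q_j$ be the law of the run up to the end of block $j$ when that block has *no* record. Under $Q_j$, the tied arms of block $j$ have prefix gap $0$, and completing the block requires discarding at least half of them. By Lemma 3.1 and Markov's inequality,
$$Q_j(\text{block }j\text{ is completed})\le2\delta.\tag{5}$$

Put $y:=16T/R$. Let $C_j$ be the event that the first $b$ steps of block $j$ are completed and use at most $y$ pulls in total. On $A$, at most $R/16$ of the events $C_j$ fail. So at least $R/2$ indices $j$ satisfy $\Pr(A\setminus C_j)\le1/8$. Fix such a $j$.

With probability $1/2$, the record of block $j$ is not among its first $b$ arms. Conditioned on this, the run through those $b$ steps is distributed as under $Q_j$. Hence $Q_j(C_j)\ge\frac12-\frac14$. By (5), with $Q_j$-probability at least $1/5$, the event $C_j$ occurs and block $j$ is never completed.

On that event, at least $b/2$ of the first $b$ arms of the block are discarded during those $b$ steps. At most $b/4$ of them receive more than $N:=4y/b$ pulls. Let $E_i$ be the event that the $i$-th arm of the block is discarded after at most $N$ pulls and the block is never completed. Then
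$$\frac1b\sum_{i\le b}Q_j(E_i)\ge\frac1{20}.$$

Placing the record at position $i$ changes one mean by $2\varepsilon$, and $N\varepsilon^2=64Kn/(Rb)\le384K$. By Proposition A.2 and convexity, under the hard distribution,
$$\Pr(\text{block }j\text{ is entered but never completed})\ge\frac1{2b}\sum_{i\le b}Q_j(E_i)^2e^{-4N\varepsilon^2}\ge\frac{e^{-1536K}}{800}.$$
These events are disjoint for different $j$. Thus $Re^{-1536K}\le1600$. Together with $K=\Omega(1)$, this proves the claim. ∎

## C Proofs of Section 3

### C.1 Proof of Lemma 3.1

Write $g:=g_i(t)$. If $g=\infty$, the event in question is empty. Otherwise, there are values $x$ arbitrarily close to $g$ such that raising $\mu_i$ by $x$ gives a prefix of a legal instance $\lambda$ with best arm $i$.

Let $E_N$ be the event that arm $i$ is discarded by the end of step $t$ after at most $N$ pulls. Then $\Pr_\lambda(E_N)\le\delta$. Letting $x\to g$ in Proposition A.2 gives $\Pr_\mu(E_N)^2\le\delta e^{Ng^2}$. For $g>0$, take $N=\ln(1/\delta)/(2g^2)$. For $g=0$, the second inequality of Proposition A.2 gives $\Pr_\mu(E_N)\le\delta$ for every $N$, and we let $N\to\infty$. ∎

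### C.2 Proof of Proposition 3.2

Here $g_i(t)=\big(\max_{j\le t,\,j\ne i}\mu_j+\Delta-\mu_i\big)_+$. So $g_i(t)^{-2}\ge f(M_t-\mu_i)$, with equality whenever another of the first $t$ arms is at least as good as arm $i$.

The *greedy schedule* discards a lowest held arm in each step $t>m$. In step $n$, it then also discards the remaining suboptimal arms. Equality holds for all its discards, and its cost is the stated formula. It therefore suffices to show that it is optimal for the costs $f(M_t-\mu_i)$.

In any schedule, the $k$-th discard occurs by step $\min\{m+k,n\}$. Postponing it to exactly that step keeps the schedule valid and does not increase the cost. Now take the first step $t<n$ in which the schedule discards an arm $i$ while holding an arm $j$ with $\mu_j<\mu_i$. Arm $j$ is discarded in a later step $t'$, and
$$f(M_t-\mu_j)+f(M_{t'}-\mu_i)\le f(M_t-\mu_i)+f(M_{t'}-\mu_j).$$
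This follows from the convexity of $f$, since the arguments on the left lie between those on the right and have the same sum. So exchanging $i$ and $j$ does not increase the cost. Repeating the exchange yields the greedy schedule.

For the last claim, let the greedy schedule break ties by rank. When it discards the arm of rank $i>m$, it holds $m$ arms of better rank, and one of them has rank at most $i-m$. The distance to the running maximum is therefore at least $\Delta_{[i]}-\Delta_{[i-m]}$. Equality holds for all $i$ when the arms arrive in increasing order. ∎

## D Analysis of the Algorithms

### D.1 Proofs of Theorem 3 and Corollary 5.1

Assume the good event. By (3), $\mu_i\le z_i\le\mu_i+8r_i$. The list of the best arm is entrywise at least a sublist of the true gaps, so the best arm is never refuted. In the proof of Theorem 3, prefix gaps are computed under $\mathcal C/2$.

Discarded arms cannot be pulled again. We first show that they are already known to sufficient relative precision.

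**Claim D.1.** *If arm $i$ is held, pulled and not refuted, and arm $j$ was discarded earlier, then $z_i-\mu_j\ge(z_i-\ell_j)/2$.*

*Proof.* By (3), it suffices to show $z_i-\ell_j>4r_j$. Suppose not. Then $z_j\ge z_i+4r_j$. Let $\ell'_k\le\ell_k$ denote the values at the time $j$ was discarded, for the arms $k$ pulled by then. For $k\notin\{i,j\}$, we have $z_j-\ell'_k\ge z_i-\ell_k$. For $k=i$, we have
$$z_j-\ell'_i\ge z_j-z_i\ge4r_j\ge z_i-\ell_j.$$
So the list of $j$ was entrywise at least a sublist of the present, admissible list of $i$. Then $j$ was not refuted, a contradiction. ∎

**Claim D.2.** *Let $i\le t$, and suppose $R\ge1$ rounds have been completed since step $t$ began. If arm $i$ is held and not refuted, then $g_i(t)\le10r(R)$.*

*Proof.* Every held arm $j\le t$ has $r_j\le r(R)$, and every discarded arm has been pulled. Put $y:=z_i+2r(R)$, so that $\mu_i\le y\le\mu_i+10r(R)$.

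For a held arm $j\le t$, (3) gives $y-\mu_j\ge z_i-\ell_j$. For a discarded arm, Claim D.1 gives $y-\mu_j\ge(z_i-\ell_j)/2$. Thus the list $(y-\mu_j:j\le t,\ j\ne i)$ is entrywise at least half of an admissible list, and it extends to a member of $\mathcal C/2$. Raise arm $i$ to $y$ and assign the remaining gaps of that member to the arms after $t$. This is a legal instance for $\mathcal C/2$ with best arm $i$. ∎

*Proof of Theorem 3.* Assume $\mathbf S_h<\infty$, and fix an optimal memory-$h$ schedule $\tau$. Call a pull of arm $i$ *overdue* if it occurs in a step $t\ge\tau_i$.

If arm $i$ receives $R+1\ge2$ overdue pulls, then it was held and not refuted after $R$ rounds counted from step $\tau_i$. By Claim D.2 and Proposition A.1, $R=O(\Lambda(\mathbf S_h)/g_i(\tau_i)^2)$. So there are $O(n+\Lambda(\mathbf S_h)\mathbf S_h)$ overdue pulls in total.

A round in a step $t<n$ pulls $m+1$ arms, and at most $h$ of them have $\tau_i>t$. At least a $1/\kappa$-fraction of its pulls is therefore overdue. In a round of step $n$, every suboptimal arm is overdue, so the fraction is at least $1/2$. The total number of pulls is at most $2\kappa$ times the number of overdue pulls. ∎

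*Proof of Corollary 5.1.* The halved promise is $\mathbf H_1\le4B$. We show that $\mathbb E[\mathbf S_1]\le8B\ln n$ under this promise. The corollary then follows from Markov's inequality and Theorem 3 with $h=m=1$.

Break ties by a fixed ranking of the arms. Condition on the set of the first $t\ge2$ arms, and let $a$ be its top arm. All sums below range over this set. Let $y_0>\max_{j\ne a}\mu_j$ solve $\sum_{j\ne a}(y_0-\mu_j)^{-2}=4B$.

If raising an arm $i\ne a$ to $y$ makes it a legal best arm, then
$$\sum_{j\ne a}(y-\mu_j)^{-2}\le\sum_{j\ne i}(y-\mu_j)^{-2}\le4B,$$
so $y\ge y_0$. Hence $\sum_{i\ne a}g_i(t)^{-2}\le4B$.

The schedule that keeps the top arm discards $i$ in step $t$ only if $i$ or $a$ is the $t$-th arrival. This has probability at most $2/t$. Its expected cost is at most $\sum_{t=2}^n8B/t\le8B\ln n$. ∎

### D.2 Proof of Theorem 4

Condition on the reward sequences that determine the values $\ell_i$, and assume they satisfy the good event. The random draws and the samples of MEDIAN-ELIMINATION are independent of these sequences.

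By (3), $\theta\le\mu_{i^\star}$, and every discarded arm $e$ has $\mu_e<\theta$. So the best arm is never discarded, which proves $\delta$-correctness.

Give a trial at level $k$ the *weight* $4^k$, and let $W$ be the total weight of all trials.

**Lemma D.3.** *The algorithm makes $O\big((\kappa+\Lambda(W))W+\Lambda(\mathbf S_h)\mathbf S_h\big)$ pulls.*

*Proof.* An arm is screened at most once at each level $l$, at a cost of $O(4^l)$, and only when its credit is at least $4^l$. So the calls to MEDIAN-ELIMINATION in line 2 cost at most a constant times the total credit, which is $(m+1)W/s=\kappa W$. The calls in line 3 also cost $O(\kappa W)$. By Proposition A.1, the refinements of a level-$k$ trial cost $O(4^k\Lambda(W))$.

In the final loop, a suboptimal arm $i$ survives $R$ rounds only if $4r(R)\ge\mu_{i^\star}-\mu_i$. At least half of the pulls in each round go to suboptimal arms. The loop therefore costs $O(\Lambda(\mathbf H_1)\mathbf H_1)$, and $\mathbf H_1\le\mathbf S_h$. ∎

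By Markov's inequality, the theorem follows once we show $\mathbb E[W]=O(\mathbf S_h)$.

We compare with the intermediate memory size $h':=h+\lfloor s/2\rfloor\le m$. For $t>m$, write $\gamma_t:=\gamma_t^{(h')}\in(0,1]$. Let $j_t\ge3$ be the integer with
$$8\cdot2^{-j_t}\le\gamma_t<16\cdot2^{-j_t}.$$
By (1),
$$\sum_{t>m}4^{j_t}\le256\,\mathbf S_{h'}\le256\,\mathbf S_h.\tag{6}$$

Call a trial in step $t$ *ready* if its level is at least $j_t$ and, after its screening, $\theta\ge M_t-4\cdot2^{-j_t}$. Let $W_0$ be the total weight of the trials that are not ready.

**Claim D.4.** $\mathbb E[W]\le8\,\mathbb E[W_0]$.

*Proof.* By the definition of $\gamma_t$, either arm $t$ has mean $M_t-\gamma_t$, or at least $m-h'+1\ge s/2$ of the $m$ other held arms have mean at most $M_t-\gamma_t$. The probe misses all such arms with probability at most $(1-\frac s{2m})^{8\kappa}\le e^{-4}$.

So in a ready trial, with probability at least $0.9$, the returned arm $e$ satisfies $\mu_e\le M_t-\gamma_t+2^{-j_t}$. In that case
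$$\ell_e+2r_e\le M_t-5\cdot2^{-j_t}<\theta,$$
and the trials of this step end.

Once a trial is ready, all later trials in the same step are ready. Hence the expected weight of the ready trials of a step is at most $1/(1-0.4)$ times the weight of the first one. Since $j_t>1$, that first one directly follows a trial that is not ready and has a quarter of its weight. The claim follows from $1+4/0.6<8$. ∎

Define the *class* of step $t$ to be the pair $(j_t,\lfloor2^{j_t}M_t\rfloor)$. Classes depend only on $\mu$. Let $Z$ be the sum of $4^j$ over the distinct classes $(j,v)$ that occur.

**Claim D.5.** $\mathbb E[W_0]\le2\sum_{t>m}4^{j_t}+2sZ$.

*Proof.* Fix a class $(j,v)$, and let $a$ be an arm that attains the running maximum at its first step. Then $\mu_a>M_t-2^{-j}$ for every step $t$ of the class.

If $a$ has been discarded, then $\theta>\mu_a$. If $a$ has taken part in a successful screening call at some level $l\ge j$, then $\theta\ge\mu_a-3\cdot2^{-j}$ by (3). In either case, the condition on $\theta$ in the definition of readiness holds for the rest of the class.

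Let $J$ be the least $l\ge j$ such that $a$ never takes part in a failed screening call at level $l$. Arm $a$ is screened at most once per level, and each call fails with probability at most $1/20$ given the past. Hence $\Pr(J\ge j+d)\le20^{-d}$, and $\mathbb E[4^J]\le2\cdot4^j$.

Consider a trial of this class that is not ready. There are two cases.

- *Its level is below $J$.* Such trials have total weight at most $4^J$ in each step.
- *Its level is at least $J$.* Then $a$ must be held and have credit below $4^J$ after line 1. Otherwise $a$ would have been discarded, or successfully screened at level $J$ by the end of line 2. Each such trial adds its weight divided by $s$ to the credit of $a$. So these trials have total weight at most $s4^J$ over the whole class.

Taking expectations and summing over the classes proves the claim. ∎

**Claim D.6.** $sZ=O(\mathbf S_h)$.

*Proof.* Fix an optimal memory-$h$ schedule $\tau$, and consider a class $(j,v)$ with first step $t$. At least $h'+1$ of the first $t$ arms have mean at least $M_t-\gamma_t$. At least $h'+1-h\ge s/2$ of them have $\tau_i\le t$. Charge $2\cdot4^j$ to each of these arms. The charges over all classes total at least $sZ$.

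An arm $i$ charged by this class satisfies
$$0\le g_i(\tau_i)\le M_t-\mu_i<16\cdot2^{-j}.$$
For a fixed arm $i$ and a fixed $j$, this leaves at most $17$ possible values of $v=\lfloor2^jM_t\rfloor$. It also forces $4^j\le256/g_i(\tau_i)^2$. Summing a geometric series over $j$, arm $i$ is charged $O(1/g_i(\tau_i)^2)$ in total. The sum of these quantities over all arms is $O(\mathbf S_h)$. ∎

Claims D.4–D.6 and (6) give $\mathbb E[W]=O(\mathbf S_h)$. With Lemma D.3, this proves Theorem 4. ∎
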